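# Teaching Intervals to Integrate: A Short Convergence Proof for Continuous Space MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partition of the state space of a Euclidean Markov decision process induces an interval abstraction with a lower and an upper expected cost. Jaeger, Jensen, Larsen, Legay, Sedwards and Taankvist stated that, for a bounded horizon and continuous transition and cost functions, both converge to the optimal expected cost as the regions shrink. We give a short and complete proof. Every distribution allowed by the intervals can be written as a step density, and these densities converge pointwise to the true one. The induction step is then a single application of bounded convergence. The same proof covers partitions that are not nested and densities with jumps.

## 1 Introduction

Controllers for systems with continuous state are often computed on a finite partition of the state space. The learning algorithms that Jaeger et al. [7] developed for Uppaal Stratego work in this way. Their theoretical support is Theorem 2 of [7]: over a bounded horizon, the lower and upper costs of the induced interval abstraction converge to the optimal cost.

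The proof sketch in [7] proposes to show by induction that the gap between the two costs becomes uniformly small. A separate theorem, stated without proof, places the optimal cost inside the gap. The sketch singles out the fact that every transition interval becomes short. This fact alone is not enough, because the number of intervals grows. For instance, $2m$ intervals equal to $[0,1/m]$ allow the first $m$ regions to receive any total probability between $0$ and $1$. A proof along these lines must therefore control the error accumulated over all regions and all steps.

In this paper we avoid that accounting. We divide the probability of each region by its volume, which turns the abstract Bellman sum into an integral over the original state space. The integrand converges at each point, whichever distribution was chosen from the intervals. One argument thus sends both costs directly to the optimum. It needs no comparison between them, no uniform continuity, no distance between distributions and no error recursion. It uses no result of [7].

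*Related Work:* The closest work is that of Jaeger, Bacci, Bacci, Larsen and Jensen [8]. They obtain convergence from a soundness theorem (their Theorem 3) and a theorem comparing the costs and, in total variation, the run distributions produced by two adversaries (their Theorem 4). They allow more general transition kernels. However, their costs are nonnegative and independent of the successor state, and their sets of abstract distributions are in general smaller than the interval sets of [7].

Gracia and Lahijanian [6] prove convergence for temporal logic objectives when the Wasserstein diameter of the sets of abstract distributions vanishes. Their proof goes through five lemmas, including uniform continuity of the value functions. Their negative result for interval abstractions concerns intervals computed from reachable sets, rather than the exact intervals used here.

Explicit discretization errors, typically under Lipschitz assumptions, are classical [1, 3, 4] and have also been studied for interval models [5, 10].

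Our ingredients are standard. Backward induction is due to Bellman [2], and piecewise constant densities are used by Chow and Tsitsiklis [4]. Passing to the limit one stage at a time is the method of Langen [11]; see also Kara and Yüksel [9]. Our contribution is the observation that the interval constraints themselves force pointwise convergence of densities, so that the theorem needs nothing further.

## 2 Euclidean MDPs and Optimal Cost

We first recall the model of [7]. We write $\lambda$ for Lebesgue measure, and $T_a(s,t)$ and $\mathcal C_a(s,t)$ for the quantities denoted there by $T(s,a)(t)$ and $\mathcal C(s,a,t)$.

**Definition 1 (Euclidean MDP).** *A Euclidean MDP $\mathcal M=(\mathcal S,Act,s_{init},T,\mathcal C,\mathcal G)$ consists of:*

- *a compact set $\mathcal S\subseteq\mathbb R^K$ with an initial state $s_{init}\in\mathcal S$,*
- *a finite nonempty set $Act$ of actions,*
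- *a probability density $T_a(s,\cdot)$ on $\mathcal S$ for each state $s$ and action $a$,*
- *a cost $\mathcal C_a(s,t)\in\mathbb R$, of either sign, for each transition,*
- *a Borel set $\mathcal G\subseteq\mathcal S$ of goal states.*

Throughout, $T_a$ and $\mathcal C_a$ are Borel and bounded on $(\mathcal S\setminus\mathcal G)\times\mathcal S$. We let $\|T\|$ and $\|\mathcal C\|$ bound their absolute values there, for all $a$. These assumptions hold automatically when the functions are continuous on $\mathcal S\times\mathcal S$.

Fix a horizon $N\in\mathbb N$. The bounded horizon MDP $\mathcal M^N$ has states $(n,s)$ with $0\le n\le N$. Each step increments $n$ and moves $s$ as in $\mathcal M$. Its goal states, which we call *terminal*, are those with $n=N$ or $s\in\mathcal G$.

**Definition 2 (Strategy and expected cost).** *A strategy $\sigma$ assigns to each $(n,s)$ a distribution $\sigma(n,s)$ on $Act$, Borel in $s$. Its expected cost $\mathbb E^\sigma_n(s)$ is $0$ if $(n,s)$ is terminal, and otherwise*

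$$\mathbb E^\sigma_n(s)=\sum_{a\in Act}\sigma(n,s)(a)\int_{\mathcal S}T_a(s,t)\big(\mathcal C_a(s,t)+\mathbb E^\sigma_{n+1}(t)\big)\,dt .$$

The optimal cost satisfies the usual recursion. Put $V_n(s)=0$ if $(n,s)$ is terminal, and otherwise

$$V_n(s)=\min_{a\in Act}Q_n(s,a),\qquad Q_n(s,a)=\int_{\mathcal S}T_a(s,t)\big(\mathcal C_a(s,t)+V_{n+1}(t)\big)\,dt. \tag{1}$$

**Lemma 1.** $V_n(s)=\inf_\sigma\mathbb E^\sigma_n(s)$ *for all $n$ and $s$.*

*Proof:* By downward induction on $n$, the functions in (1) are bounded and Borel. Hence choosing the first minimizing action, in a fixed order of $Act$, defines a strategy $\sigma^*$. If $\mathbb E^\sigma_{n+1}\ge V_{n+1}$, then at every non-terminal $(n,s)$

$$\mathbb E^\sigma_n(s)\ge\sum_a\sigma(n,s)(a)\,Q_n(s,a)\ge V_n(s).$$

So $\mathbb E^\sigma_n\ge V_n$ for all $n$ and $\sigma$. For $\sigma^*$ the same induction gives equality throughout. □

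*Example 1.* Let $\mathcal S=[0,1]$ and $\mathcal G=\emptyset$, with a single action $a$, density $T_a\equiv1$ and cost $\mathcal C_a(s,t)=t$. Each step costs $1/2$ on average, so $V_0\equiv N/2$.

## 3 Convergence by Partitioning

A *partition* $\mathcal A$ divides $\mathcal S$ into finitely many nonempty Borel *regions*. We write $[s]$ for the region containing $s$. The partition is *consistent with* $\mathcal G$ if $\mathcal G$ is a union of regions. It has *granularity* $\delta$ if all regions have diameter at most $\delta$.

**Definition 3 (Interval abstraction [7]).** *Let $\mathcal A$ be consistent with $\mathcal G$. For a region $\nu$ outside $\mathcal G$ and an action $a$, let $\Delta(\nu,a)$ be the set of probability vectors $p$ on $\mathcal A$ such that*

$$\inf_{x\in\nu}\int_\mu T_a(x,t)\,dt\;\le\;p(\mu)\;\le\;\sup_{x\in\nu}\int_\mu T_a(x,t)\,dt\qquad\text{for all }\mu\in\mathcal A. \tag{2}$$

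*The lower and upper costs $L_n(\nu)$ and $U_n(\nu)$ are $0$ if $n=N$ or $\nu\subseteq\mathcal G$. Otherwise*

$$
\begin{aligned}
L_n(\nu)&=\min_{a\in Act}\ \inf_{p\in\Delta(\nu,a)}\ \sum_{\mu\in\mathcal A}p(\mu)\Big(\inf_{\nu\times\mu}\mathcal C_a+L_{n+1}(\mu)\Big),\\
U_n(\nu)&=\min_{a\in Act}\ \sup_{p\in\Delta(\nu,a)}\ \sum_{\mu\in\mathcal A}p(\mu)\Big(\sup_{\nu\times\mu}\mathcal C_a+U_{n+1}(\mu)\Big).
\end{aligned}\tag{3}
$$

These are the equations of [7] for $\mathbb E^{\min}_{\mathcal M^N,\mathcal A}$ and $\mathbb E^{\max}_{\mathcal M^N,\mathcal A}$ at the region $\{n\}\times\nu$. Their solution is unique, since level $n+1$ determines level $n$.

The set $\Delta(\nu,a)$ is compact, and it contains the vector $\mu\mapsto\int_\mu T_a(s,t)\,dt$ for every $s\in\nu$. The extrema over $p$ are therefore attained. Each sum in (3) is an average, so

$$|L_n|,\ |U_n|\le(N-n)\|\mathcal C\|. \tag{4}$$

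The following theorem justifies the names "lower" and "upper". It is the bounded horizon case of Theorem 1 of [7], and our convergence proof does not use it.

**Theorem 1.** $L_n([s])\le V_n(s)\le U_n([s])$ *for all $n$ and $s$.*

*Proof:* All three vanish at terminal states. At other states, use $p(\mu)=\int_\mu T_a(s,t)\,dt$ in (3). By downward induction,

$$L_n([s])\le\min_a\int_{\mathcal S}T_a(s,t)\Big(\inf_{[s]\times[t]}\mathcal C_a+L_{n+1}([t])\Big)dt\le V_n(s).$$

For $U_n$, replace inf by sup and reverse both inequalities. □

We now come to the main theorem. Given a sequence of partitions $\mathcal A_i$, we write $[s]_i$, $\Delta_i$, $L^i_n$ and $U^i_n$ for the objects belonging to $\mathcal A_i$.

**Theorem 2.** *Let $T_a$ and $\mathcal C_a$ be continuous on $\mathcal S\times\mathcal S$ for every action $a$. Let $\mathcal A_0,\mathcal A_1,\dots$ be partitions consistent with $\mathcal G$, of granularities $\delta_i\to0$. Then for every horizon $N$ and every $s\in\mathcal S$,*

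$$\lim_{i\to\infty}L^i_0([s]_i)\;=\;\inf_\sigma\mathbb E^\sigma_0(s)\;=\;\lim_{i\to\infty}U^i_0([s]_i).$$

*Proof:* Let $W$ stand for either $L$ or $U$. By Lemma 1 it suffices to show, by downward induction on $n$, that $W^i_n([s]_i)\to V_n(s)$ for every $s$. If $(n,s)$ is terminal, both sides are $0$.

Otherwise $[s]_i$ lies outside $\mathcal G$. Fix an action $a$. In equation (3) for $W^i_n([s]_i)$, let $p_i\in\Delta_i([s]_i,a)$ attain the extremum over $p$, and let $c_i(\mu)$ denote the cost term. By (2),

$$\lambda(\mu)\inf_{[s]_i\times\mu}T_a\;\le\;p_i(\mu)\;\le\;\lambda(\mu)\sup_{[s]_i\times\mu}T_a .$$

So $p_i(\mu)=\lambda(\mu)\,q_i(\mu)$ for some number $q_i(\mu)$ between this infimum and supremum of $T_a$. (If $\lambda(\mu)=0$, any such number will do.) Hence

$$\sum_{\mu\in\mathcal A_i}p_i(\mu)\big(c_i(\mu)+W^i_{n+1}(\mu)\big)=\int_{\mathcal S}q_i([t]_i)\,\big(c_i([t]_i)+W^i_{n+1}([t]_i)\big)\,dt. \tag{5}$$

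For each $t$, the sets $[s]_i\times[t]_i$ contain $(s,t)$ and their diameters tend to $0$. Continuity therefore gives

$$q_i([t]_i)\to T_a(s,t),\qquad c_i([t]_i)\to\mathcal C_a(s,t), \tag{6}$$

and the induction hypothesis gives $W^i_{n+1}([t]_i)\to V_{n+1}(t)$.

By (4), the integrands in (5) are bounded in absolute value by $N\|T\|\|\mathcal C\|$. Since $\lambda(\mathcal S)<\infty$, the bounded convergence theorem shows that (5) tends to $Q_n(s,a)$. Taking the minimum over the finitely many actions gives $W^i_n([s]_i)\to V_n(s)$. □

This proves Theorem 2 of [7] without its assumptions that the partitions are nested and that the $\delta_i$ decrease.

The two limits are written "$\inf_{i\to\infty}$" in [7]. By Theorem 1, the upper limit is indeed $\inf_iU^i_0([s]_i)$, while the lower limit is $\sup_iL^i_0([s]_i)$. On the lower side the symbol has to be read as a limit, as our example shows.

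*Example 1 (continued).* Let $\mathcal A_i$ be the partition of $[0,1]$ into $2^i$ dyadic intervals of equal length. Only the uniform vector satisfies (2), so

$$L^i_0\equiv\tfrac N2(1-2^{-i}),\qquad U^i_0\equiv\tfrac N2(1+2^{-i}).$$

Both tend to $N/2$, whereas the literal infimum of the lower costs is $0$.

## 4 Extensions

The proof of the main theorem is complete. We record two further consequences of identity (5).

### 4.1 Densities with Jumps

Because the argument is pointwise, it tolerates discontinuities on null sets.

**Theorem 3.** *In Theorem 2, continuity can be weakened to the following condition. For each $a$, the restrictions of $T_a$ and $\mathcal C_a$ to $(\mathcal S\setminus\mathcal G)\times\mathcal S$ are bounded and Borel, and for each $s\notin\mathcal G$ they are continuous at $(s,t)$ for almost every $t$.*

*Proof:* Apart from boundedness and measurability, continuity was used only in (6). Now (6) holds for almost every $t$, which suffices for bounded convergence. □

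*Example 2.* The running example of [7] has $\mathcal S=[0,10]$, $\mathcal G=(9,10]$ and two actions. For $x\le9$ it is given by

$$T_a(x,y)=\frac1{10},\quad T_b(x,y)=\frac{\mathbf 1_{\{y\ge x\}}}{10-x},\quad\mathcal C_a(x,y)=2y,\quad\mathcal C_b(x,y)=2(y-x)+15,$$

where we extend the last formula to the impossible transitions with $y<x$. The density $T_b$ jumps at $y=x$, so Theorem 2 does not apply. However, all four functions are bounded for $x\le9$ and continuous off the diagonal. By Theorem 3, the lower and upper costs converge to the optimum for every horizon.

### 4.2 Uniform Error Bounds

The sketch in [7] aims at convergence that is uniform over the regions. This follows by combining (5) with the classical error recursion [1, 3, 4]. For $f\in\{T,\mathcal C\}$, let $\omega_f(\delta)$ be the supremum of $|f_a(s,t)-f_a(s',t')|$ over all actions $a$ and all states with $|s-s'|\le\delta$ and $|t-t'|\le\delta$. If $f$ is continuous, compactness gives $\omega_f(\delta)\to0$ as $\delta\to0$.

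**Theorem 4.** *Let $T$ and $\mathcal C$ be continuous, and let $\mathcal A$ be consistent with $\mathcal G$ and of granularity $\delta$. For $W\in\{L,U\}$ and all $n$ and $s$,*

$$|W_n([s])-V_n(s)|\le N\,\omega_{\mathcal C}(\delta)+\tfrac12N(N+1)\,\|\mathcal C\|\,\lambda(\mathcal S)\,\omega_T(\delta).$$

*Proof:* Let $e_n=\sup_s|W_n([s])-V_n(s)|$, so that $e_N=0$. With arguments and the index $i$ suppressed, the integrands of (5) and (1) differ by

$$(q-T_a)(c+W_{n+1})+T_a\cdot\big((c-\mathcal C_a)+(W_{n+1}-V_{n+1})\big).$$

Here $|q-T_a|\le\omega_T(\delta)$ and $|c-\mathcal C_a|\le\omega_{\mathcal C}(\delta)$. We integrate, using (4) and $\int_{\mathcal S} T_a(s,t)\,dt=1$. The resulting bound holds for every action, and hence also for the difference of the two minima:

$$e_n\le(N-n)\|\mathcal C\|\,\lambda(\mathcal S)\,\omega_T(\delta)+\omega_{\mathcal C}(\delta)+e_{n+1}.$$

Summing over the levels gives the claim. □

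## 5 Conclusion

We have proved the convergence theorem of [7] by writing the abstract Bellman sum as an integral and passing to the limit under the integral sign. The lower and upper costs are treated together, and nothing is required of the boundary of the goal set or the shape of the regions. The proof also covers the discontinuous running example of [7]. Since it proceeds by induction from the last step, it does not address the unbounded horizon conjecture of [8].
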